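# What to Ask and at What Price: Learning to Question an Expert with Any VC Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to Ask (LtA) trains a model to decide whether to request one fixed piece of expert feedback. Deciding *what* to ask was left open. We determine the worst-case statistical price of choosing questions adaptively from a menu. The learner receives fully answered training records and a class $\mathcal G$ of predictors of VC dimension $d$ (graph dimension for multiclass labels). It competes with every questioning strategy whose input–output map lies in $\mathcal G$. Nothing is assumed about the expert or about how that strategy selects its questions.

If the strategy asks $\beta\ge\varepsilon$ questions on average, then $\tilde O(d(1+\beta)/\varepsilon^2)$ records suffice to match its error within $\varepsilon$, using $O(\beta^2/\varepsilon)$ questions on average. If it asks at most $k$ questions on the data, then $\tilde O(d/\varepsilon^2+dk/\varepsilon)$ records and $2k^2$ questions suffice. No bound depends on the size of the menu or on the set of possible answers. For small $\varepsilon$, and in the worst case over classes, the numbers of questions are optimal up to constants. Once $d$ exceeds a logarithmic threshold, the numbers of records are optimal up to logarithms among learners that ask polynomially many questions. Our learners are necessarily improper, and we do not claim that they are computationally efficient.

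## 1 Introduction

A decision-support system often lacks information that a human expert could supply. In emergency triage, a model may read a patient's vital signs, while a physician could also answer thousands of questions about history, medication and symptoms. Only a few of these matter for a given patient, and which ones matter depends on the earlier answers. The physician has time for only a few.

Learning to Defer handles such cases by handing the decision to the expert [15]. Pugnana et al. [19] proposed Learning to Ask (LtA), in which a selector requests feedback, subject to an average budget, and an enriched predictor uses it. The content of their request is fixed. They close by calling for methods that also decide what to ask.

The usual learning guarantees are poorly suited to this task. They require either a model of the expert's answers or a selector class of bounded capacity. Yet even a single predictor can be evaluated by a family of questioning strategies of unbounded capacity. Moreover, the number of questions that a predictor needs can overfit even when its accuracy does not.

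In this paper, we show that the capacity of the predictors alone is enough to learn what to ask, and we determine the price.

| Strategy to be matched within error $\varepsilon$ | Questions asked by the learner | Training records |
|---|---|---|
| At most $k$ questions on the data | $\Theta(k^2)$ | $\tilde\Theta(d/\varepsilon^2+dk/\varepsilon)$ |
| $\beta$ questions on average | $\Theta(\beta^2/\varepsilon)$ on average | $\tilde\Theta(d(1+\beta)/\varepsilon^2)$ |
| $\beta$ on average, in a fixed order | at most $(1+\gamma)\beta$ on average | $\tilde O(d/\varepsilon^2+d\beta/(\gamma\varepsilon)^2)$ |
| One question, asked at rate $\beta$ | rate at most $\beta+\varepsilon$ | $\tilde O(d/\varepsilon^2)$ |

The strategy must compute a member of a class of dimension $d$. The upper bounds hold for every such class, with $\beta\ge\varepsilon$ and $0<\gamma\le1$. The lower bounds are worst-case over classes, with $\varepsilon\le1/16$, $k\ge4$ and $\beta\ge64\varepsilon$. Those on records concern learners that ask polynomially many questions, and need $d$ to be at least logarithmic in the other parameters.

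**Our contributions.** First, we show that learners which stay inside the predictor class can fail at dimension one (Section 3). Then, we prove the upper bounds in the table (Theorems 1 and 2). They rest on a result of independent interest: a member of a VC class that has short sufficient reasons on a sample can be replaced by a predictor that has equally short reasons on new inputs (Theorem 3). Lastly, we prove that the number of questions must be squared (Theorem 4) and that the budget must multiply the sample complexity (Theorem 5).

## 2 Background

Let $\mathcal X$ be a space of freely observed contexts and $\mathcal Y$ a finite label set. There are $m$ questions, and question $j$ has answers in $\mathcal H_j$. Write $\mathcal H=\prod_{j\le m}\mathcal H_j$. An *input* is a pair $w=(x,h)\in\mathcal X\times\mathcal H$, and a *predictor* maps inputs to labels. We take $\mathcal X$ and the $\mathcal H_j$ to be countable, to avoid issues of measurability. As in [19], the learner receives $n$ independent complete records $(x,h,y)$ from an unknown distribution $P$.

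An *interview* $\pi$ assigns a decision tree to each context. It sees $x$, asks distinct questions adaptively, and outputs a label $\pi(w)$ after $N_\pi(w)$ questions. Its error is $\mathcal E(\pi)=P(\pi(w)\ne y)$. It *implements* a predictor $g$ if $\pi(w)=g(w)$ for every input. For $m=1$, an interview is an LtA triple of standard predictor, enriched predictor and selector.

Fix a class $\mathcal G$ of predictors. Its *dimension* is the VC dimension of the error sets $\{(w,y):g(w)\ne y\}$, $g\in\mathcal G$. For binary labels this is the VC dimension of $\mathcal G$. Throughout, the integer $d\ge1$ is an upper bound on it. Our benchmark is
$$\Pi(\mathcal G)=\{\text{all interviews that implement a member of }\mathcal G\}.$$
These interviews may select questions by arbitrary rules, including rules tailored to $P$. A strategy that stops early on statistical grounds is included whenever the resulting input–output map is in $\mathcal G$. Some such restriction is needed, since an unrestricted interview can compute any function of $x$ without asking anything. Budgets refer to $P$, so a benchmark interview may be long on inputs that do not occur.

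A set $J\subseteq[m]$ *certifies* $((x,h),y)$ for $g$ if
$$g(x,h')=y\quad\text{for every }h'\in\mathcal H\text{ with }h'_J=h_J .$$
Such a set is also called a sufficient reason. Let $C_g(w)$ be the smallest size of a set that certifies $(w,g(w))$. The questions asked by an interview certify its output, so
$$C_g(w)\le N_\pi(w)\quad\text{whenever $\pi$ implements $g$.}\tag{1}$$

The notation $\tilde O$ hides factors polylogarithmic in $d,k,1+\beta,1/\varepsilon,1/\gamma,1/\delta$ and $|\mathcal Y|$. It hides no dependence on $m$ or on the $\mathcal H_j$.

**Further related work.** Charusaie et al. [7] bound the sample complexity of deferral using the capacities of both the classifier and the rejector. Regol et al. [20] and Liu et al. [14] construct consistent surrogate losses for two-stage and cascaded classifiers. Montreuil et al. [18] select one expert and one source of advice before seeing its content. Greiner et al. [9] learn active classifiers that make a bounded number of queries, and Kaplan et al. [12] learn cheap evaluation strategies for particular Boolean classes. For a known function, the comparison between queries and certificates is classical [5, 6]. Our Lemma 1 is the argument of Blum and Impagliazzo [3].

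**Adversarially robust learning.** The closest techniques come from robust learning, since a certificate requires a prediction to survive every change to the other answers. Montasser, Hanneke and Srebro [17] showed that VC classes are robustly learnable, though only improperly. Montasser [16] obtained sample complexity linear in $d$ by bagging, and Hanneke and Shaeiri [10] obtained optimal rates. Our Lemma 2 is a version of the leave-one-out bound in [16].

In those works the perturbation set of each example is fixed. Here it depends on the predictor and is unobserved. This changes the answer: robustness costs $O(d/\varepsilon)$ examples in the realisable case, whereas Theorem 5 forces a further factor of nearly $k$.

## 3 On the Suboptimality of Proper Learning

Call a learner *proper* if it returns a member of $\Pi(\mathcal G)$. Whatever objective it minimises, such a learner can waste the expert's time. The following example adapts the construction of [17].

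Let $\mathcal X=[4n]$. Each answer is either blank or the name of a set $S\subset\mathcal X$ of size $2n$. Define $g_S(x,h)=1$ if $x\in S$, some answer is $S$, and every other answer is $S$ or blank. Otherwise let $g_S(x,h)=0$. These predictors have disjoint supports, so their class has dimension one.

Under $P_S$, the context is uniform outside $S$, all answers are blank, and $y=0$. Every member of the class is then perfectly accurate, and $g_S$ needs no questions. However, an interview implementing $g_{S'}$ must ask all $m$ questions whenever $x\in S'$.

**Proposition 1.** *For every proper learner that uses $n$ records, there is an $S$ such that its expected number of questions under $P_S$ is at least $m/8$.*

The derivation is in Appendix A.1. We therefore need a predictor outside $\mathcal G$ whose certificates generalise.

## 4 Learning What to Ask

Our main result applies to every class of finite dimension.

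**Theorem 1.** *Let $\mathcal G$ have dimension at most $d$, and let $\varepsilon,\delta\in(0,1)$.*

*(a) For every integer $k\ge1$, there is a learner that uses $\tilde O(d/\varepsilon^2+dk/\varepsilon)$ records and returns an interview $\hat\pi$ that never asks more than $2k^2$ questions. For every $P$ and every $\pi\in\Pi(\mathcal G)$ with $P(N_\pi>k)\le\varepsilon/20$, with probability at least $1-\delta$,*
$$\mathcal E(\hat\pi)\le\mathcal E(\pi)+\varepsilon .$$

*(b) For every $\beta\ge\varepsilon$, there is a learner that uses $\tilde O(d(1+\beta)/\varepsilon^2)$ records and has the following guarantee. For every $P$ and every $\pi\in\Pi(\mathcal G)$ with $\mathbb E N_\pi\le\beta$, with probability at least $1-\delta$,*
$$\mathcal E(\hat\pi)\le\mathcal E(\pi)+\varepsilon\qquad\text{and}\qquad\mathbb E N_{\hat\pi}\le640\,\beta^2/\varepsilon .$$

Realisability is not assumed. The proof is in Appendix A.2.

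The quadratic overhead comes from choosing the questions. Call an interview *ordered* if it asks questions $1,2,\dots$ in turn and only decides when to stop. For such interviews the overhead nearly vanishes.

**Theorem 2.** *Let $\mathcal G$ have dimension at most $d$, and let $\varepsilon,\delta\in(0,1)$, $\beta\ge\varepsilon$ and $\gamma\in(0,1]$. There is a learner that uses $\tilde O(d/\varepsilon^2+d\beta/(\gamma\varepsilon)^2)$ records and returns an ordered interview $\hat\pi$. For every $P$ and every ordered $\pi\in\Pi(\mathcal G)$ with $\mathbb EN_\pi\le\beta$, with probability at least $1-\delta$,*
$$\mathcal E(\hat\pi)\le\mathcal E(\pi)+\varepsilon\qquad\text{and}\qquad\mathbb EN_{\hat\pi}\le(1+\gamma)\beta .$$
*If $m=1$ and $\beta\le1$, then $\tilde O(d/\varepsilon^2)$ records give the same error bound with $\mathbb EN_{\hat\pi}\le\beta+\varepsilon$.*

In the original LtA setting, learning when to ask thus costs only logarithmically more data than agnostic learning of $\mathcal G$. The proof is in Appendix A.3.

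### 4.1 How to Make Certificates Generalise

The learners have three stages. They minimise the training error among members of $\mathcal G$ with short certificates on the sample. They replace the minimiser $g$ by a predictor $\hat g$ that also has short certificates on new inputs. Finally, they turn $\hat g$ into an interview. The next theorem provides the middle stage.

**Theorem 3.** *There is an absolute constant $c$ with the following property. Let $\mathcal G$ have dimension at most $d$, let $k\ge1$ and $n\ge d$ be integers, and let $\delta\in(0,1)$. Put*
$$\Lambda=d\,\ln(2n/\delta)\,\big(k\ln(8k)+\ln(n|\mathcal Y|)\big).$$
*Let $g\in\mathcal G$ be chosen in any way from $n$ independent records, and let $\rho_\ell$ be the fraction of them with $C_g>\ell$. A randomised procedure, given $g$ and the training inputs, returns a predictor $\hat g$ such that, with probability at least $1-\delta$,*
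$$\sqrt{P(\hat g\ne g)}\le\sqrt{\rho_k}+c\sqrt{\Lambda/n},\tag{2}$$
$$\sqrt{P(C_{\hat g}>\ell)}\le\sqrt{\rho_\ell}+c\sqrt{\Lambda/n}\qquad(\ell=0,\dots,k).\tag{3}$$
*The same holds with $C$ replaced throughout by $C^{\mathrm{ord}}$, the length of the shortest certifying initial segment of $[m]$.*

The proof, in Appendix A.4, uses sample compression [13] obtained by boosting [8]. Naming a certificate would take about $k\log m$ bits. We instead name a sparse random superset of it, as in the disjointness protocol of Håstad and Wigderson [11]. This takes about $k\log k$ bits, whatever $m$ is.

The resulting predictor has only padded certificates, which contain about $m/(8k)$ questions. The key step is that the padding can be removed at no cost (Lemma 3). Two random paddings can be coupled to be disjoint, a device also used for sunflowers [1]. Certificates for different labels must therefore already conflict before they are padded.

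## 5 Optimality of the Bounds

We address two questions:

- **Q1:** Can more data remove the quadratic number of questions?
- **Q2:** Can more questions remove the factor $k$, or $\beta$, from the number of records?

The lower bounds use binary labels and noiseless data. Let $\mathcal P_k$ be the set of distributions on which some $\pi\in\Pi(\mathcal G)$ has zero error and $N_\pi\le k$ almost surely. Define $\overline{\mathcal P}_\beta$ in the same way with $\mathbb EN_\pi\le\beta$.

A learner is *$(n,\varepsilon,Q)$-successful* on a set of distributions if, on each of them, it uses $n$ records, has expected error at most $\varepsilon$, and asks at most $Q$ questions in expectation. The learner and its interview may be improper and randomised. Theorem 1, with accuracy and confidence parameters $\varepsilon/2$, gives successful learners with $Q=2k^2$ and $Q=O(\beta^2/\varepsilon)$.

**Q1: No amount of data removes the square.**

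**Theorem 4.** *Let $\varepsilon\le1/16$, $k\ge4$ and $\beta\ge64\varepsilon$. There is a class containing a single predictor for which $(n,\varepsilon,Q)$-success on $\mathcal P_k$ requires $Q=\Omega(k^2)$, for every $n$. There is another such class for which success on $\overline{\mathcal P}_\beta$ requires $Q=\Omega(\beta^2/\varepsilon)$, for every $n$.*

Training records need not reveal which questions will be decisive in a new context. The learner then faces the classical gap between checking a certificate and finding one. See Appendix A.5.

**Q2: Polynomially many questions save at most logarithmic factors.**

**Theorem 5.** *Let $\varepsilon\le1/16$, $k\ge4$, $\beta\ge64\varepsilon$, $Q\ge1$ and $d\ge3\log_2(Q/\varepsilon)$. There are classes of dimension at most $d$ for which $(n,\varepsilon,Q)$-success on $\mathcal P_k$ and on $\overline{\mathcal P}_\beta$ requires, respectively,*
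$$n=\Omega\!\left(\frac{dk}{\varepsilon\log(Q/\varepsilon)}\right)\qquad\text{and}\qquad n=\Omega\!\left(\frac{d\beta}{\varepsilon^2\log(Q/\varepsilon)}\right).$$

On the hard distributions, a learner allowed to ask every question would need no data at all. The whole sample cost is caused by the limit on questions. See Appendix A.6.

The remaining term $d/\varepsilon^2$ in Theorem 1 is needed already for agnostic learning of classes that ignore the feedback [2, Theorem 5.2].

## 6 Conclusions

We showed that a system can learn what to ask with no model of the expert and no restriction on the selector, provided its benchmark computes a predictor from a class of finite dimension. In the worst case, matching a benchmark with $k$ questions takes order $k^2$ questions and multiplies the realisable sample complexity by nearly $k$. If the order of the questions is fixed, the budget can be matched almost exactly.

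**Limitations and future work.** Our learners use exponential-time searches, and efficient versions for specific classes remain to be found. They need complete training records, as does the original LtA framework. Their guarantees do not cover stopping rules whose input–output maps leave $\mathcal G$. Finally, the lower bounds are worst-case, so particular classes may allow fewer questions, and the logarithmic factors remain open.

## A Proofs

### A.1 Derivation for the example

Draw $S$ uniformly, and let $V$ be the set of training contexts, so $|V|\le n$. Condition on the sample and on the learner's coins. This fixes the predictor $g_{S'}$ that the learner implements, while $\mathcal X\setminus S$ is a uniform $2n$-set containing $V$.

The test context lies outside $V$ with probability at least $1/2$, and it is then uniform on $\mathcal X\setminus V$. Since $|S'\setminus V|\ge n$, it lies in $S'$ with probability at least $1/8$. In that case all $m$ questions are asked, because changing any unasked blank to $S'$ would change the prediction. The bound $m/8$ holds on average over $S$, hence for some $S$. ∎

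### A.2 Proof of Theorem 1

We use Theorem 3, which is proved in Appendix A.4, and the following lemma.

**Lemma 1.** *For every predictor $g$ and every $k\ge1$, some interview asks at most $2k\min\{C_g(w),k\}$ questions on each input $w$, and outputs $g(w)$ whenever $C_g(w)\le k$.*

*Proof.* Fix $x$. A *rule* is an assignment of answers to at most $k$ questions that forces the value of $g(x,\cdot)$. That value is its label. Two rules with different labels must give different answers to a common question, since otherwise some $h$ would match both.

Call a rule *alive* if it agrees with all answers received so far. For at most $k$ rounds, and as long as two alive rules have different labels, choose two such rules and ask their unasked questions. Then output the label of any alive rule, or a default label if there is none. Each round uses at most $2k$ questions.

Suppose that $w$ matches a rule $r^*$ of size $C_g(w)\le k$. This rule stays alive. In each round, one of the two chosen rules has a label different from that of $r^*$. It conflicts with $r^*$ on some question, which is still unasked because both rules are alive. Each round therefore asks a new question of $r^*$, so there are at most $C_g(w)$ rounds.

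If the loop ends before $k$ rounds, all alive rules share the label of $r^*$. If it runs for $k$ rounds, every question of $r^*$ has been asked, and the same conclusion holds. ∎

**The learner.** Put $\eta=\varepsilon/20$. In part (b), put $k=\lceil\beta/\eta\rceil$, so that $\beta\le k\eta\le2\beta$. In both parts $P(N_\pi>k)\le\eta$, by assumption in (a) and by Markov's inequality in (b).

The learner chooses $g\in\mathcal G$ of least training error subject to $\rho_k\le2\eta$. In part (b) it also requires
$$\sum_{\ell<k}\rho_\ell\le2\beta ,$$
where the left side is the sample mean of $\min\{C_g,k\}$. If nothing is feasible, it chooses any $g$. It then obtains $\hat g$ from Theorem 3, with confidence parameter $\delta/3$, and applies Lemma 1 to $\hat g$.

**Good events.** For a suitable $n=\tilde O(d/\varepsilon^2+dk/\varepsilon)$ we have $c^2\Lambda/n\le\eta$, and each of the following holds with probability at least $1-\delta/3$.

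1. Every member of $\mathcal G$ has training error within $\eta$ of its true error. This is VC uniform convergence, which needs $O((d+\ln(1/\delta))/\eta^2)$ records [2].
2. The predictor implemented by $\pi$ is feasible. By (1), it suffices to check the constraints with $N_\pi$ in place of $C_g$. The multiplicative Chernoff bound shows that they fail with probabilities at most $e^{-n\eta/3}$ and, in part (b), $e^{-n\beta/(3k)}\le e^{-n\eta/6}$.
3. Inequalities (2) and (3) hold.

**Error.** On these events, $\mathcal E(g)\le\mathcal E(\pi)+2\eta$. Both $P(\hat g\ne g)$ and $P(C_{\hat g}>k)$ are at most $(\sqrt{2\eta}+\sqrt\eta)^2\le6\eta$. Hence $\mathcal E(\hat\pi)\le\mathcal E(\pi)+14\eta\le\mathcal E(\pi)+\varepsilon$.

**Questions.** Lemma 1 gives the cap $2k^2$. In part (b), inequality (3) also gives
$$\mathbb E\min\{C_{\hat g},k\}=\sum_{\ell<k}P(C_{\hat g}>\ell)\le\sum_{\ell<k}(2\rho_\ell+2\eta)\le8\beta .$$
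Thus $\mathbb EN_{\hat\pi}\le16k\beta\le640\beta^2/\varepsilon$. Finally, $dk/\varepsilon=O(d\beta/\varepsilon^2)$, which gives the stated number of records. ∎

### A.3 Proof of Theorem 2

Follow Appendix A.2 with $C^{\mathrm{ord}}$ in place of $C$. Inequality (1) remains valid for ordered interviews. Take $k=\min\{m,\lceil\beta/\eta\rceil\}$, so that again $P(N_\pi>k)\le\eta$. Replace the second constraint by
$$\sum_{\ell<k}\rho_\ell\le(1+\gamma/2)\beta .$$
By the Chernoff bound, the predictor implemented by $\pi$ violates it with probability at most $e^{-n\gamma^2\beta/(12k)}$.

The interview asks in order until the answers determine $\hat g$, or until it has asked $k$ questions. It uses $\min\{C^{\mathrm{ord}}_{\hat g},k\}$ questions and outputs $\hat g(w)$ whenever $C^{\mathrm{ord}}_{\hat g}(w)\le k$. The error bound is therefore unchanged.

Choose $n$ so that also $c^2k\Lambda/n\le\gamma^2\beta/36$. By (3) and the triangle inequality in $\mathbb R^k$,
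$$\sqrt{\mathbb EN_{\hat\pi}}\le\sqrt{(1+\gamma/2)\beta}+c\sqrt{k\Lambda/n}\le\sqrt\beta\,\Big(\sqrt{1+\gamma/2}+\frac\gamma6\Big)\le\sqrt{(1+\gamma)\beta}.$$
All requirements are met with
$$n=\tilde O\!\left(\frac d{\varepsilon^2}+\frac{dk}\varepsilon+\frac{dk^2}{\gamma^2\beta}\right).$$
The general claim follows from $k\le40\beta/\varepsilon$. For $m=1$, use $k=1$ and $\gamma=\varepsilon/\beta$. ∎

### A.4 Proof of Theorem 3

A *constraint* is a triple $\xi=(w,y,I)$ with $I\subseteq[m]$. A predictor satisfies it if $I$ certifies $(w,y)$ for that predictor. For every finite set $F$ of constraints, fix $g_F\in\mathcal G$ that satisfies all of $F$, choosing arbitrarily if there is none.

Given $\xi_1,\dots,\xi_t$, write $g_R$ for $g_{\{\xi_i:i\in R\}}$. Let $\mathrm{Vote}(\xi_1,\dots,\xi_t)$ be the pointwise plurality of the $g_R$ over all $R\subseteq[t]$. Ties are broken by a fixed order on $\mathcal Y$.

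**Lemma 2.** *Let $\xi_1,\dots,\xi_{t+1}$ be i.i.d. constraints, all satisfied by one member of $\mathcal G$. Then $\mathrm{Vote}(\xi_1,\dots,\xi_t)$ violates $\xi_{t+1}$ with probability at most $210d/(t+1)$.*

*Proof.* Fix the $t+1$ constraints. Let $B$ be the set of indices $i$ for which the vote on the other $t$ constraints violates $\xi_i=(w_i,y_i,I_i)$. By exchangeability, it suffices to show that $u=|B|\le210d$. Assume $u\ge d$.

For each $i\in B$, choose an input $w_i'$ that agrees with $w_i$ on the context and on $I_i$, and at which that vote is not $y_i$. Put $e_i(g)=\mathbf 1\{g(w'_i)\ne y_i\}$. Let $R$ be a uniform subset of $[t+1]$, and let $\sigma_i=-1$ if $i\in R$ and $\sigma_i=1$ otherwise.

If $i\in R$, then $e_i(g_R)=0$. Conditionally on $i\notin R$, the mean of $e_i(g_R)$ is at least $1/2$, because $y_i$ did not win the vote. Therefore
$$\frac u4\le\mathbb E\sum_{i\in B}\sigma_ie_i(g_R)\le\mathbb E\max_{g\in\mathcal G}\sum_{i\in B}\sigma_ie_i(g)\le\sqrt{2ud\ln(eu/d)}.$$
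The last step uses two standard facts [4]. By Sauer's lemma, there are at most $(eu/d)^d$ vectors $(e_i(g))_{i\in B}$. For any $K$ vectors in $\{0,1\}^u$, the expected maximal signed sum is at most $\sqrt{2u\ln K}$.

Thus $u/d\le32\ln(eu/d)$, which fails when $u/d\ge210$. ∎

Put $\theta=1/(8k)$. A *padding* is a random set $\Theta\subseteq[m]$ that contains each question independently with probability $\theta$. Call $(w,y,J)$ *supported* by a predictor $p$ if $|J|\le k$ and
$$\Pr_\Theta\big[J\cup\Theta\text{ certifies }(w,y)\text{ for }p\big]\ge2/3 .$$

**Lemma 3.** *For every predictor $p$, there is a predictor $p^\circ$ that satisfies every triple supported by $p$.*

*Proof.* A triple $((x,h),y,J)$ prescribes the label $y$ on the set $\{(x,h''):h''_J=h_J\}$. It suffices to show that these sets are disjoint for supported triples with different labels. We can then let $p^\circ$ take the prescribed label on each of them and a default label elsewhere.

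Suppose that the sets of $((x,h),y,J)$ and $((x,h'),y',J')$ intersect. Then $h$ and $h'$ agree on $J\cap J'$. Draw independent uniform variables $U_j\in[0,1]$, and put
$$\Theta=\{j:U_j<\theta\},\qquad\Theta'=\{j:U_j>1-\theta\}.$$
These are two disjoint paddings. Consider four events:

- $I=J\cup\Theta$ certifies $((x,h),y)$ for $p$;
- $I'=J'\cup\Theta'$ certifies $((x,h'),y')$ for $p$;
- $\Theta\cap J'=\emptyset$;
- $\Theta'\cap J=\emptyset$.

Their failure probabilities sum to at most $\frac13+\frac13+\frac18+\frac18<1$, so some outcome satisfies all four. For that outcome, $I\cap I'=J\cap J'$. Hence some $h''$ agrees with $h$ on $I$ and with $h'$ on $I'$. It follows that $y=p(x,h'')=y'$. ∎

**The decoder.** Set
$$t=12600\,d,\qquad L=20t(8k)^k,\qquad T=\lceil4\ln(2n/\delta)\rceil .$$
Independently of the data, draw independent paddings $\Theta_{b,a,r}$ for $b\le T$, $a\le t$ and $r\le L$.

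A *message* gives a triple $(i,y,r)\in[n]\times\mathcal Y\times[L]$ for each pair $(b,a)$. This triple stands for the constraint $(w_i,y,\Theta_{b,a,r})$, where $w_i$ is the $i$-th training input. Let $p_b$ be the vote on the $t$ constraints with first index $b$. The message decodes to the plurality $\hat g$ of $p_1^\circ,\dots,p_T^\circ$.

**The encoder.** Let $G=\{i:C_g(w_i)\le k\}$. If $G$ is empty, use any message. Otherwise, fix a smallest certificate $J_i$ of $(w_i,g(w_i))$ for each $i\in G$, and give each $i\in G$ weight one.

In round $b$, draw $i_1,\dots,i_t$ independently in proportion to the weights. For each $a$, write $(i_a,g(w_{i_a}),r)$, where $r$ is the first index with $\Theta_{b,a,r}\supseteq J_{i_a}$. Use $r=1$ if there is none. Say that $i\in G$ *fails* in this round if $p_b^\circ$ violates $(w_i,g(w_i),J_i)$. Double the weight of every index that fails.

We claim that, given the sample and the earlier rounds, the expected fraction of weight that fails is at most $1/10$.

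To see this, first extend each list of paddings indefinitely. The first padding that contains a set $J$ has the law of $J\cup\Theta$, and its index has mean $\theta^{-|J|}\le(8k)^k$. With these infinite lists, the $t$ constraints of the round are i.i.d. and are all satisfied by $g$. By Lemma 2, their vote violates a fresh constraint of the same law with probability at most $1/60$.

By Markov's inequality, the triples $(w_i,g(w_i),J_i)$ that this vote does not support carry an expected fraction of weight of at most $1/20$. By Lemma 3, no other index fails. Restricting the lists to length $L$ changes the round with probability at most $t(8k)^k/L=1/20$. This proves the claim.

The expected total weight after $T$ rounds is thus at most $n(1.1)^T$. An index that fails in at least half of the rounds has weight at least $2^{T/2}$. The probability that such an index exists is at most
$$n\,(1.1/\sqrt2)^T\le ne^{-T/4}\le\delta/2 .$$
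Otherwise, each triple $(w_i,g(w_i),J_i)$ is satisfied by a strict majority of the $p_b^\circ$, and hence by $\hat g$. In that case
$$\hat g(w_i)=g(w_i)\quad\text{and}\quad C_{\hat g}(w_i)\le C_g(w_i)\qquad\text{for all }i\in G.\tag{4}$$

**Generalisation.** We use the relative deviation inequality of Vapnik and Chervonenkis [4, Theorem 5.1], in the following form. For a family of sets of VC dimension at most $d$ and $n'$ i.i.d. points, with probability at least $1-\delta'$, every set $A$ in the family satisfies
$$\sqrt{P(A)}\le\sqrt{P_{n'}(A)}+2\sqrt{\frac{d\ln(2n'+1)+\ln(4/\delta')}{n'}},\tag{5}$$
where $P_{n'}$ is the empirical distribution.

Since $Tt=O(\Lambda)$, we may assume that $Tt\le n/2$. Otherwise (2) and (3) are trivial for a large enough $c$.

Condition on the paddings and fix a message. Its decoded predictor $\hat g$ depends on at most $Tt$ training inputs, and is independent of the remaining $n'\ge n/2$. Apply (5) on those remaining inputs to each single set $\{C_{\hat g}>\ell\}$, $0\le\ell\le k$. Apply it also to the family
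$$\big\{\{w:g'(w)\ne\hat g(w)\}:g'\in\mathcal G\big\}.$$
This family has VC dimension at most $d$, because it consists of the preimages of the error sets under $w\mapsto(w,\hat g(w))$.

There are $K=(n|\mathcal Y|L)^{Tt}$ messages, and $\ln K=O(\Lambda)$ because $d\le n$. Take $\delta'=\delta/(2(k+2)K)$. With probability at least $1-\delta/2$, all these inequalities hold for all messages, with last term $O(\sqrt{\Lambda/n})$.

For the encoder's message, (4) bounds the full-sample frequencies of $\{\hat g\ne g\}$ and $\{C_{\hat g}>\ell\}$ by $\rho_k$ and $\rho_\ell$. Removing at most $Tt$ inputs raises a frequency by at most $2Tt/n=O(\Lambda/n)$. This gives (2) and (3).

For $C^{\mathrm{ord}}$, let $J_i$ be the shortest certifying initial segment. The encoder preserves the set $J_i$ itself, so (4) and the rest of the proof are unchanged. ∎

### A.5 Proof of Theorem 4

Arrange binary questions in $b$ rows of length $a$. The contexts are the positive integers and a symbol $\bot$. Let $g(\bot,h)=0$. At every other context, let $g(x,h)=1$ exactly when some row consists of ones.

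Under $D_0$, each row has exactly one zero, in an independent uniform position. To sample from $D_1$, sample from $D_0$ and change the zero of a uniformly chosen row to one. Answers from $D_1$ have label $1$ and a certificate of size $a$. Answers from $D_0$ have label $0$ and a certificate of size $b$.

**A query bound.** We show that a randomised decision tree with error at most $1/4$ under each of $D_0$ and $D_1$ asks at least $ab/32$ questions on average under $D_1$.

Fix its coins, stop it after $q=\lfloor ab/8\rfloor$ questions, and run it on $D_0$. Fix all rows but one. Suppose that the tree would inspect $u$ cells of that row if it saw only ones there. It then finds the zero with probability $u/a$, and its expected number of questions in the row is
$$\sum_{i=1}^u\frac{a-i+1}a\ge\frac u2 .$$
Summing over rows, the expected number of zeros found is at most $2q/a\le b/4$.

Couple $D_0$ and $D_1$ as in their definition. The two stopped runs differ only if the changed zero is found, which has probability at most $1/4$. The event of outputting $1$ within $q$ questions has probability at most $1/4$ under $D_0$, and hence at most $1/2$ under $D_1$. Under $D_1$, the tree outputs $1$ with probability at least $3/4$. It therefore asks more than $q$ questions with probability at least $1/4$, which gives the bound.

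**The distributions.** Take $p_0,p_1\ge8\varepsilon$ with $p=p_0+p_1\le1$, and assume $n\ge1$. For each $x\in[2n]$, draw $h^0(x)\sim D_0$ and $h^1(x)\sim D_1$ independently, and fix them. Let $P$ choose $x$ uniformly from $[2n]$ and produce $(x,h^y(x),y)$ with probability $p_y$, for $y=0,1$. With the remaining probability it produces a fixed record with context $\bot$ and label $0$.

The benchmark interview asks nothing at $\bot$. At $x\in[2n]$, it checks the certificate of $h^1(x)$ and then, if that does not match, the certificate of $h^0(x)$. In all other cases it asks every question. It implements $g$ and has zero error. Under $P$, it asks at most $a+b$ questions, and at most $pa+p_0b$ on average.

Now average a successful learner over this random $P$. A test context in $[2n]$ is absent from the training sample with probability at least $1/2$, independently of its label. Given this event, the learner acts as a randomised tree that is independent of the label $y$ and of the answers, which follow $D_y$. Its error under $D_y$ is at most $2\varepsilon/p_y\le1/4$. The query bound gives
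$$Q\ge p_1ab/64 .$$

For $\mathcal P_k$, take $p_0=p_1=1/2$ and $a=b=\lfloor k/2\rfloor$. For $\overline{\mathcal P}_\beta$, take
$$p=\min\{1,\beta/2\},\qquad p_0=8\varepsilon,\qquad a=\lfloor\beta/(2p)\rfloor,\qquad b=\lfloor\beta/(16\varepsilon)\rfloor .$$
Then $p_1\ge p/2\ge8\varepsilon$, $pa+p_0b\le\beta$ and $p_1ab=\Omega(\beta^2/\varepsilon)$. ∎

### A.6 Proof of Theorem 5

The construction builds on the birthday bound for distinguishing permutations from two-to-one maps. Set
$$q=\lceil Q/\varepsilon\rceil,\qquad m=4q^2,\qquad T=\lfloor k/4\rfloor,\qquad r=\Big\lfloor\frac d{3\log_2(Q/\varepsilon)}\Big\rfloor .$$
There are $m$ questions, each with answers in $[m]$. Let $\mathrm{Im}(h)$ be the set of answers that occur in $h$. Let $\mathrm{Rep}(h)$ be the set of questions whose answer occurs more than once. Define
$$B(h)=\mathbf 1\{|\mathrm{Im}(h)|>2m/3\}.$$
Since $|\mathrm{Im}(h)|\le m-|\mathrm{Rep}(h)|/2$, we have $|\mathrm{Rep}(h)|<2m/3$ whenever $B(h)=1$.

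**A family of test sets.** There are sets $A_u\subseteq[m]$ of size at most $2T$, indexed by $u\in\{0,1\}^T$, with the following property:
$$\text{every }E\subseteq[m]\text{ with }|E|\le2m/3\text{ contains }A_u\text{ for fewer than }m\text{ indices }u.\tag{6}$$
Indeed, form each $A_u$ independently from $2T$ independent uniform draws. A fixed $E$ violates (6) with probability at most $\binom{2^T}m(4/9)^{Tm}\le1/m!$. There are at most $2^m$ sets $E$, and $2^m<m!$.

**The class.** The contexts are $\bot$ and the pairs $(i,j)\in[r]\times[T]$. For $U\in\{0,1\}^{r\times T}$, let $g_U(\bot,h)=0$. Writing $u$ for row $i$ of $U$, let
$$g_U((i,j),h)=\begin{cases}1&\text{if }u_j=1\text{ and }A_u\subseteq\mathrm{Im}(h),\\ 0&\text{if }u_j=0\text{ and }A_u\subseteq\mathrm{Rep}(h),\\ B(h)&\text{otherwise.}\end{cases}$$

Consider an input whose context has first coordinate $i$. A predictor that differs from $B$ there has $A_u\subseteq\mathrm{Im}(h)$ if $B(h)=0$, and $A_u\subseteq\mathrm{Rep}(h)$ if $B(h)=1$. By (6), fewer than $m$ rows $u$ do so. If $v\ge1$ such inputs are shattered, at least $2^{v-1}$ rows differ from $B$ at the first one. Hence $v\le1+\log_2m$.

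Summing over $i$, the class has dimension at most $r(1+\log_2m)$. Since $Q/\varepsilon\ge16$, this is at most $3r\log_2(Q/\varepsilon)\le d$.

**The distributions.** Let $D_1$ be uniform on the permutations of $[m]$. Let $D_0$ be uniform on the maps from $[m]$ to $[m]$ that take each attained value exactly twice. Independently for each $x=(i,j)$, draw a fair bit $U_x$ and answers $h(x)\sim D_{U_x}$, and fix them.

With probability $16\varepsilon$, let $P$ produce $(x,h(x),U_x)$ for a uniform pair $x$. Otherwise let it produce a fixed record with context $\bot$ and label $0$.

If $U_x=1$, the preimages of $A_u$ certify the label for $g_U$. If $U_x=0$, the questions in $A_u$ and their partners certify it. Both sets have size at most $4T\le k$. The benchmark interview asks nothing at $\bot$. Elsewhere it checks this certificate, and asks everything if the check fails. It implements $g_U$ and has zero error. Under $P$, it asks at most $k$ questions, and at most $16\varepsilon k$ on average.

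**Indistinguishability.** Consider a deterministic tree that asks exactly $q$ distinct questions. Under $D_1$, its answers form a uniform sequence of distinct values. Under $D_0$, all such sequences are also equally likely, by symmetry in positions and values. Their total probability equals the probability that $q$ fixed positions contain no matched pair. This is at least $1-\binom q2/(m-1)\ge3/4$.

The two laws of the answers are therefore within total variation distance $1/4$. Consequently, every randomised tree with at most $q$ questions errs with probability at least $3/8$ when $y$ is a fair bit and $h\sim D_y$.

**Conclusion.** Suppose that a learner is successful with $n\le rT/(32\varepsilon)$, and average over the random $P$. Call the test context *fresh* if it differs from $\bot$ and does not occur in the training sample. This has probability at least
$$16\varepsilon\Big(1-\frac{16\varepsilon n}{rT}\Big)\ge8\varepsilon .$$
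Given a fresh context, its label is a fair bit and its answers follow $D_y$, independently of the training sample.

Conditionally on freshness, the learner has error at most $1/8$ and asks at most $Q/(8\varepsilon)\le q/8$ questions on average. By Markov's inequality, stopping it after $q$ questions gives error at most $1/4$. This contradicts the bound $3/8$. Therefore
$$n>\frac{rT}{32\varepsilon}=\Omega\!\left(\frac{dk}{\varepsilon\log(Q/\varepsilon)}\right).$$
For the average budget, take $k=\lfloor\beta/(16\varepsilon)\rfloor\ge4$. The same distributions then belong to $\overline{\mathcal P}_\beta$, which gives the second bound. ∎
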